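# Limited Consideration and Missing Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguiar, Boccardi, Kashaev, and Kim (2023) study logit attention and elimination by aspects with heterogeneous preferences. When every menu is observed, they identify attention and full-consideration choice, and they reduce testing to a test of random utility. We keep their other assumptions, including a dominated default and independence of attention and preferences, and remove a few menus. In both models, if one binary menu is missing, the identified set for the share who prefer one of its items to the other can be any finite union of closed intervals in $(0,1)$. Seven alternatives suffice to make it $\{0.01,0.99\}$. With more missing menus, every compact semialgebraic set arises, up to translation and scale. Testing either model is complete for the existential theory of the reals even when the fraction of missing menus vanishes, a case in which random utility is testable in polynomial time. These are worst-case results about exact choice probabilities.

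## 1. Introduction

How much do choices reveal about the preferences of people who overlook some of their options? The random utility model (RUM) attributes all variation in choice to tastes. Models of limited consideration add a second source of variation, and the analyst must separate the two.

Aguiar, Boccardi, Kashaev, and Kim (2023), henceforth ABKK, carry out this separation. Their leading cases are logit attention (LA; Brady and Rehbeck, 2016) and elimination by aspects (EBA; Tversky, 1972; Aguiar, 2017). Both extend the item-independent model of Manzini and Mariotti (2014), denoted MM. ABKK recover attention from the frequency of the default and then compute what the population would choose under full consideration. The test of Kitamura and Stoye (2018) can be applied to the result.

The method needs data on every menu. ABKK collect such data for five lotteries, and they note that field data usually lack this feature. One might expect the method to deteriorate gradually as menus are removed. Under RUM, missing menus only add unknowns to a linear program, and the identified set for any preference share is an interval.

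We show that no such extension exists for LA or EBA. Our findings hold for each of the two models.

(i) If only the menu $\{a,b\}$ is missing, the identified set for the share who prefer $a$ to $b$ can be any finite union of closed intervals in $(0,1)$. The number of alternatives needed is logarithmic in the number of intervals.

(ii) With several missing menus, the identified set for a vector of preference shares can be a translated and rescaled copy of any compact semialgebraic set. With $n$ alternatives and $k\le n/2$ missing three-element menus, the largest possible number of connected components is $2^{\Theta(kn)}$.

(iii) For every fixed $\varepsilon>0$, testing is complete for the existential theory of the reals, and hence NP-hard, even if at most $2^{\varepsilon n}$ of the $2^n-1$ menus are missing. With $k$ missing three-element menus, a dataset of length $N$ can be tested in time $N^{O(k)}$. Under the Exponential Time Hypothesis, the order of this exponent is optimal.

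The closest earlier work is de Clippel and Rozen (2021). They show that conditions derived for complete data can give false positives on limited data, and that testing deterministic limited attention is NP-hard. Their input lists only the observed menus, which may be very few. In that regime testing RUM is hard as well. We work with nearly complete data, where RUM is tractable by the theorem of Falmagne (1978) and its network-flow form (Fiorini, 2004). Kono, Saito, and Sandroni (2023), Turansick (2025), and Chang, Saito, and Zhu (2026) develop that approach for incomplete data. Kashaev and Aguiar (2022) allow both incomplete data and limited consideration, but they drop independence and the LA or EBA structure. To our knowledge, neither the shape of the identified set nor the complexity of testing was known for ABKK's models with missing menus.

Finding (ii) is a universality theorem in the tradition of Mnëv (1988). Datta (2003) proves one for Nash equilibria. We borrow the idea of simulating multiplication by reciprocals from Abrahamsen, Adamaszek, and Miltzow (2022). The new step is a construction that turns selected Block–Marschak inequalities into constraints of our choosing on the unobserved attention parameters.

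### Outline

Section 2 describes the models and their identified sets. Section 3 studies identification, Section 4 studies testing, and Section 5 concludes. The proofs are in Appendix A.

## 2. Environment and Model

### 2.1. Consideration Rules and Incomplete Datasets

Let $X$ be a set of $n$ alternatives and let $o\notin X$ be the default. A menu is a nonempty subset of $X$. Preferences are drawn from a distribution $\pi$ over linear orders on $X$. We write $p_\pi(x,D)$ for the probability that $x$ is the best element of $D$.

Facing menu $A$, a decision maker considers $D\subseteq A$ with probability $m_A(D)$, independently of her preferences. She takes the default exactly when $D$ is empty. Thus
$$
p(x,A)=\sum_{D:\,x\in D\subseteq A}m_A(D)\,p_\pi(x,D),\qquad p(o,A)=m_A(\emptyset).
$$

**Definition 1 (Consideration rules).** An attention-index is a distribution $\eta$ on $2^X$.

- Under LA, $\eta$ is strictly positive and $m_A(D)=\eta(D)/\sum_{C\subseteq A}\eta(C)$.
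- Under EBA, $\eta(X)>0$ and $m_A(D)=\sum_{C:\,C\cap A=D}\eta(C)$.
- Under MM, $\eta$ includes each $x$ independently with probability $\gamma(x)\in(0,1)$. The two formulas then agree.

The requirement $\eta(X)>0$ under EBA is ABKK's condition that $m_A(A)>0$ for every $A$.

**Definition 2 (Identified set).** A dataset with missing menus $A_1,\dots,A_k$ gives a distribution $p(\cdot,A)$ on $A\cup\{o\}$ for every other menu $A$. Given a model, the identified set $\mathcal I$ consists of the pairs $(\eta,p_\pi)$ that generate these distributions. The identified set for a function of $(\eta,p_\pi)$ is the image of $\mathcal I$ under that function.

Let $\ell=\sum_i|A_i|$ be the number of missing nondefault probabilities. When $\ell=0$, ABKK's Theorem 3 says that $\mathcal I$ has at most one point. Their Theorem 2 then reduces the question of whether it is empty to a test of RUM.

### 2.2. Characterization of the Identified Set

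For an array $q$ with $\sum_{x\in D}q(x,D)=1$ for every nonempty $D$, the Block–Marschak polynomials are
$$
\mathrm{BM}(x,B)=\sum_{D\supseteq B}(-1)^{|D\setminus B|}q(x,D),\qquad x\in B\subseteq X.
$$
By Falmagne (1978), $q$ is a random utility rule if and only if all of them are nonnegative. In that case $\mathrm{BM}(x,B)$ is the probability that $B$ consists exactly of $x$ and the alternatives ranked below $x$.

The following coordinates let us treat LA and EBA together.

| | LA | EBA |
|---|---|---|
| $h(D)$ | $\eta(D)/\eta(\emptyset)$ | $\sum_{C\supseteq D}\eta(C)$ |
| $q(x,D)$ | share ranking $x$ first in $D$ | share ranking $x$ last in $D$ |
| $\tilde p(x,A)$ | $p(x,A)/p(o,A)$ | $p(x,A)$ |
| $\sigma$ | $-1$ | $1$ |

Under EBA, $q$ is the random utility rule of the reversed preferences. Under LA, we assume that observed default probabilities are positive, since otherwise $\mathcal I$ is empty.

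Put $F(x,D)=h(D)q(x,D)$. Conversely, given an array $F$, put $h(D)=\sum_{x\in D}F(x,D)$ for nonempty $D$, $h(\emptyset)=1$, and $q=F/h$. Call $F$ *admissible* if $h>0$, all Block–Marschak polynomials of $q$ are nonnegative, and, in the case of EBA,
$$
\sum_{D\supseteq C}(-1)^{|D\setminus C|}h(D)\ge0\quad\text{for all }C\subseteq X. \tag{1}
$$
Say that $F$ *fits* a dataset if, for every observed $A$ and every $x\in A$,
$$
\tilde p(x,A)=\sum_{D:\,x\in D\subseteq A}(-\sigma)^{|D|-1}F(x,D). \tag{2}
$$

**Lemma 1.** *Under LA or EBA, the map $(\eta,p_\pi)\mapsto F$ is a homeomorphism from $\mathcal I$ onto the admissible arrays that fit the dataset. Some array $F^1$ fits the dataset, and the arrays that fit are exactly*
$$
F(x,D)=F^1(x,D)+\sigma^{|D|}\sum_{i:\,x\in A_i\subseteq D}s_i(x),\qquad s\in\mathbb R^\ell. \tag{3}
$$

We call $s$ *feasible* if (3) is admissible. For computational statements, a dataset is a table with a rational entry or a blank for every pair $(x,A)$. Its length in bits is $N\ge2^n$. Three benchmarks behave well.

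**Proposition 1.**

*(i) Under RUM on $X\cup\{o\}$, with any missing menus, the identified set of preference distributions is convex, and consistency is decidable in time polynomial in $N$.*

*(ii) The same holds under MM if fewer than $2^{n-1}$ menus are missing.*

*(iii) Under LA, if the only missing menu is a singleton, then $\mathcal I$ is empty or connected.*

Our constructions use one family of random utility rules. Fix $a\in X$ and a distribution $\lambda$ over sets containing $a$. Draw $B$ from $\lambda$. Rank $X\setminus B$ first, then $a$, then $B\setminus\{a\}$, ordering each group uniformly at random. Call the resulting rule $q^\lambda$. It satisfies
$$
\mathrm{BM}(a,B)=\lambda(B),\qquad \mathrm{BM}(x,B)\ge4^{-n}\min\{\lambda(\{a\}),\lambda(X)\}\quad(x\ne a). \tag{4}
$$
For the inequality, condition on $a$ being last if $a\in B$, and first otherwise. The required event then has probability $1/\big((n-1)\binom{n-2}{j}\big)$ for some $j$.

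The next example shows the basic mechanism with as many alternatives as in ABKK's experiment.

**Example 1 (Two crossing parabolas).** Consider LA with $X=abcde$ and the single missing menu $abc$. Generate the data from $h(abc)=h(X)=3$, $h=1$ elsewhere, and $q^\lambda$. Here $\lambda$ vanishes on $ab$, $abc$, $ad$, and $abd$. It equals $L=2\mu/(1+\varepsilon)$ on $abcd$ and $\mu$ on the other eleven sets, where $\mu$ normalizes the total.

By (3), only $abc$, $abcd$, $abce$, and $X$ are affected by the missing menu. On $abc$ and $X$, $h$ changes by some $t$ and $F(a,\cdot)$ by some $u$. On the other two sets, they change by $-t$ and $-u$. The four vanishing Block–Marschak polynomials form two pairs that move in opposite directions. They therefore force
$$
q(a,abcd)-q(a,X)=L=q(a,abc)-q(a,abce).
$$
After clearing denominators, these equations read
$$
4u=t\,[4\mu+L(3+t)],\qquad 4u=t\,[8\mu+L(1-t)].
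$$
Hence $t\in\{0,\varepsilon\}$. For small $\varepsilon>0$ both values are feasible: assign the remaining change $t-u$ to $b$, and note that (4) keeps the other inequalities slack. The share who rank $d$ first is proportional to $3/(3+t)$. Its identified set has exactly two points.

## 3. Identification with Missing Menus

### 3.1. One Missing Menu

The two points in Example 1 are close together. With a few more alternatives, they can be placed anywhere in $(0,1)$.

**Theorem 1 (One missing menu).** *Fix LA or EBA. Let $K\subset(0,1)$ be a union of $J\ge1$ disjoint compact intervals, where single points are allowed. Let $n\ge6$ satisfy*
$$
\binom{n-4}{\lfloor (n-4)/2\rfloor}>J.
$$
*There is a strictly positive dataset on $n$ alternatives, missing only the menu $\{a,b\}$, for which the identified set for $p_\pi(a,\{a,b\})$ is exactly $K$. Its observed default probabilities are those of an MM rule.*

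With seven alternatives, then, an analyst can observe 126 of the 127 menus and learn that either 1 percent or 99 percent of the population prefers $a$ to $b$. Sharp upper and lower bounds would be a poor summary, since every value strictly between them is refuted. By Proposition 1(iii), a binary menu is the smallest whose loss can disconnect the identified set under LA.

The proof uses binding inequalities, but the gaps in the identified set do not depend on them.

**Corollary 1.** *In the setting of Theorem 1, for every $\zeta>0$ there is a nonempty open set of datasets, each missing only $\{a,b\}$, on which the identified set for $p_\pi(a,\{a,b\})$ is nonempty and within Hausdorff distance $\zeta$ of $K$.*

### 3.2. Several Missing Menus

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Identified sets for preference shares are semialgebraic, by Lemma 1 and the Tarski–Seidenberg theorem. For compact sets, this is the only restriction on their shape.

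**Theorem 2 (Universality).** *Fix LA or EBA and a nonempty compact semialgebraic set $K\subset\mathbb R^d$. There are a finite set $X$, a strictly positive dataset with missing menus, an alternative $w$, and sets $D_1,\dots,D_d$ containing $w$, such that the identified set for the shares $(q(w,D_i))_{i\le d}$ is*
$$
\{c\mathbf 1+c'x:\ x\in K\}
$$
*for some constants $c$ and $c'\ne0$.*

The next result measures how quickly the identified set can fragment. All constants in asymptotic notation are absolute unless indicated otherwise.

**Theorem 3 (Number of components).** *Fix LA or EBA.*

*(i) With $\ell\ge1$ missing probabilities, $\mathcal I$ has at most $2^{O(\ell n)}$ connected components.*

*(ii) For all sufficiently large $n$ and all $1\le k\le n/2$, there is a dataset missing exactly $k$ menus, each of size three, for which $\mathcal I$ has at least $2^{kn/3}$ components.*

Since $\ell=3k$ in part (ii), the two exponents agree up to a constant factor.

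## 4. Testing with Missing Menus

### 4.1. Complexity of the Test

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $2^{cm}$.

**Theorem 4 (Testing).** *Fix LA or EBA, and consider the problem of deciding whether $\mathcal I$ is nonempty.*

*(i) The problem is $\exists\mathbb R$-complete. For every fixed $\varepsilon>0$, it remains so on datasets with at most $2^{\varepsilon n}$ missing menus.*

*(ii) With $\ell\ge1$ missing probabilities, it can be solved in time $N^{O(\ell)}$.*

*(iii) Under ETH, it cannot be solved in time $\varphi(k)N^{o(k)}$ for any computable function $\varphi$, even if all $k$ missing menus have size three.*

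ABKK's calibration turns a test of limited consideration into a linear feasibility problem. Unless $\mathrm P=\exists\mathbb R$, no polynomial-time calibration does this for nearly complete data. Unless $\mathrm{NP}=\exists\mathbb R$, consistent datasets do not even have, in general, short certificates that can be checked in polynomial time.

### 4.2. Discussion

Both forms of heterogeneity matter for Theorem 4(i). If attention is MM, Proposition 1(ii) applies. If everyone has the same preference order, one can guess that order and solve a linear system for $\eta$, so the problem is in NP.

ABKK also vary attention frames while holding preferences fixed. Frames do not improve the worst case when the same menus are missing in each, because all frames may generate the same data. Frames that do shift attention may help, and we leave that question open.

Our results concern exact population probabilities. The constructions use small perturbations, and the open sets in Corollary 1 may be very small. We do not claim that the gaps are typical or detectable in moderate samples, or that testing within a fixed tolerance is hard. The results do not affect ABKK's experiment, in which every menu is observed.

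## 5. Conclusion

With complete menu variation, attention can be recovered before preferences, and the remaining problem is linear. Once a menu is missing, the two may have to be found together. Under LA and EBA, one missing binary menu can split the identified set into arbitrarily many pieces as the number of alternatives grows. A vanishing fraction of missing menus makes exact testing as hard as solving polynomial systems. An extension of ABKK's method to incomplete data must therefore restrict the model or the missing menus, settle for an approximation, or handle a nonconvex problem.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Under LA, dividing $p(x,A)$ by $p(o,A)=\eta(\emptyset)/\sum_{C\subseteq A}\eta(C)$ gives (2). Under EBA, draw $C$ from $\eta$. Then $x$ is chosen exactly when $x\in C$ and no $y\in A\setminus\{x\}$ satisfies both $y\in C$ and $y\succ x$. Inclusion–exclusion and independence give (2). In both models $\tilde p(\cdot,A)$ determines $p(\cdot,A)$.

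An array generated by either model is admissible. Conversely, let $F$ be admissible. Falmagne's theorem supplies a distribution over orders, which we reverse under EBA. The attention-index is $h$ normalized to sum to one under LA, and the left side of (1) under EBA. In the latter case it sums to $h(\emptyset)=1$, and $\eta(X)=h(X)>0$. Under EBA, $q$ and $p_\pi$ determine each other linearly by inclusion–exclusion. All these maps are continuous.

Finally, Möbius inversion of (2) over all menus gives
$$
F(x,D)=\sigma^{|D|-1}\sum_{A:\,x\in A\subseteq D}(-1)^{|A|-1}\tilde p(x,A).
$$
Filling in the missing values of $\tilde p$ arbitrarily gives $F^1$. Varying them gives (3). ∎

### A.2. Proof of Proposition 1

(i) The observations are linear in the preference distribution. To test consistency, treat the choice probabilities on all subsets of $X\cup\{o\}$ as unknowns. The observations and Falmagne's conditions form a linear program with $O(n2^n)$ unknowns and constraints.

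(ii) Count $\emptyset$ as observed, with $p(o,\emptyset)=1$. For each $x$, one of the $2^{n-1}$ disjoint pairs $\{A,A\setminus\{x\}\}$ with $x\in A$ is fully observed. It determines $1-\gamma(x)=p(o,A)/p(o,A\setminus\{x\})$. Reject if this ratio is undefined or outside $(0,1)$. Otherwise attention is known, and the remaining conditions are linear in $p_\pi$.

(iii) Let $\{a\}$ be missing, suppose that $\mathcal I\ne\emptyset$, and take $F^1$ admissible. Then $s$ is a scalar, and $h>0$ defines an interval. If $a\notin D$, then $q(x,D)$ is constant. If $a\in D$, its derivative in $s$ is $(-1)^{|D|}c_{x,D}/h(D)^2$, where
$$
c_{x,D}=-F^1(x,D)\le0\quad(x\neq a),\qquad c_{a,D}=\sum_{y\in D\setminus\{a\}}F^1(y,D)\ge0.
$$
The factor $(-1)^{|D|}$ cancels the alternation in $\mathrm{BM}(x,B)$. Each Block–Marschak polynomial is therefore monotone in $s$, and the feasible set is an interval. ∎

### A.3. The Main Construction

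**Alternatives.** Partition $X$ into $\{a,b\}$, a nonempty set $Y$, and a set $W$ with $|W|\ge2$. The missing menus are
$$
A_i=\{a,b\}\cup Y_i,\qquad i=1,\dots,k,
$$
for distinct sets $Y_i\subseteq Y$. Let $r=\lfloor|W|/2\rfloor$, and list the $r$-element subsets of $W$ as $W_0,\dots,W_M$. Put
$$
B_e=\{a,b\}\cup W_e,\qquad B_*=\{a\}\cup W_0.
$$
Call $\mathrm{BM}(a,B_0),\dots,\mathrm{BM}(a,B_M)$ and $\mathrm{BM}(a,B_*)$ the *reserved* polynomials.

**Base preferences.** A *base rule* is a random utility rule $q^0$ with two properties:

- Its reserved polynomials vanish, and all its other Block–Marschak polynomials are positive.
- For $D\supseteq\{a,b\}$, the value $q^0(a,D)$ is invariant under permutations of $W$.

Let $\bar q=q^\lambda$, where $\lambda$ is uniform on the sets containing $a$ other than $B_0,\dots,B_M,B_*$. This is a base rule. Invariance holds because $\bar q(a,D)=\sum_{B\supseteq D}\lambda(B)$ and $b\notin B_*$. By (4), its unreserved polynomials are at least $8^{-n}$.

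**Base attention.** Fix $\xi>0$. Let $h^0$ come from the MM rule with $\gamma(a)=\gamma(b)=1/2$ and $\gamma(x)=1/(1+\xi)$ otherwise. Put
$$
\omega=-\xi\ \text{ under LA},\qquad \omega=1+\xi\ \text{ under EBA}.
$$
In both models, $\sigma^{|D|}h^0(\{a,b\})/h^0(D)=\omega^{|D|-2}$ for $D\supseteq\{a,b\}$.

**Data.** Choose numbers $\kappa_e(S)$ for $1\le e\le M$ and $S\subseteq Y$, and set $\kappa_0=0$. Obtain $q^1$ from $q^0$ by adding $(-1)^{|S|}\kappa_e(S)$ to $q^0(a,B_e\cup S)$ and subtracting the same amount from $q^0(b,B_e\cup S)$. Define the observed probabilities by (2), with $F^1=h^0q^1$.

The default probabilities depend only on $h^0$, so they are those of the MM rule. At $\kappa=0$, the array $F^1$ and all choice probabilities are positive. They remain positive for small $\kappa$.

**Candidate solutions.** Write the unknowns in (3) as $h^0(\{a,b\})s_i(x)$, and put
$$
t_i=\sum_{x\in A_i}s_i(x),\qquad t(D)=\sum_{i:\,A_i\subseteq D}t_i,\qquad s(x,D)=\sum_{i:\,x\in A_i\subseteq D}s_i(x).
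$$
The arrays that fit the data then have
$$
h(D)=h^0(D)\big(1+\omega^{|D|-2}t(D)\big),\qquad
q(x,D)=\frac{q^1(x,D)+\omega^{|D|-2}s(x,D)}{1+\omega^{|D|-2}t(D)}. \tag{5}
$$
Let $G(s)$ be the value of $\mathrm{BM}(a,B_0)$ in (5) when $\kappa=0$. It depends only on the $t_i$ and the $s_i(a)$. For fixed $t$ it is affine in the $s_i(a)$, and $G(0)=0$. For $S\subseteq Y$, define
$$
\rho_S(t)=\Big(1+\omega^{r+|S|}\sum_{i:\,Y_i\subseteq S}t_i\Big)^{-1}.
$$
Call $s$ *regular* if $G(s)=0$ and, at $\kappa=0$, the following inequalities are strict: $h>0$, the unreserved Block–Marschak inequalities, and (1) in the case of EBA.

**Lemma 2.** *Let $\Gamma$ be a compact set of regular points, and let $f_1,\dots,f_M$ be linear combinations of the functions $\rho_S$. One can choose $\kappa$ so that the dataset is strictly positive and:*

*(a) every feasible $s$ satisfies $G(s)=0$ and $f_e(t)\ge0$ for all $e$;*

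*(b) every $s\in\Gamma$ with $f_e(t)\ge0$ for all $e$ is feasible, and only reserved inequalities can bind there.*

*Proof.* Choose $\kappa_e$ so that $\sum_S\kappa_e(S)\rho_S=\chi f_e$, with $\chi>0$ to be fixed below. Put $f_0=0$.

The supersets of $B_e$ are the sets $D=\{a,b\}\cup S\cup V$ with $S\subseteq Y$ and $W_e\subseteq V\subseteq W$. At $\kappa=0$, the value of $q(a,D)$ in (5) depends on $V$ only through $|V|$. Hence $\mathrm{BM}(a,B_e)=G(s)$ for every $e$ when $\kappa=0$.

The sets $W_e$ all have the same size, so the only perturbed supersets of $B_e$ are the sets $B_e\cup S$. Each adds $\kappa_e(S)\rho_S(t)$ to the polynomial. Thus
$$
\mathrm{BM}(a,B_e)=G(s)+\chi f_e(t),\qquad 0\le e\le M. \tag{6}
$$
Next,
$$
\mathrm{BM}(a,B_*)+\mathrm{BM}(a,B_0)=\sum_{D\supseteq B_*,\ b\notin D}(-1)^{|D\setminus B_*|}q(a,D).
$$
A set that omits $b$ is unperturbed and contains no missing menu. The right side therefore has the same value as under $q^0$, which is zero. So
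$$
\mathrm{BM}(a,B_*)=-G(s). \tag{7}
$$
By (6) and (7), the reserved inequalities hold if and only if $G(s)=0$ and $f_e(t)\ge0$ for all $e$. This proves (a). The remaining inequalities are strict on $\Gamma$ at $\chi=0$. By compactness they stay strict for small $\chi$, which proves (b). ∎

To impose fewer than $M$ constraints, set the remaining $f_e$ to zero.

### A.4. Proof of Theorem 1

Take $|Y|=2$, $|W|=n-4$, $k=1$, and $Y_1=\emptyset$. Then $M\ge J$. Write $A=\{a,b\}$, $t=t_1$, and $u=s_1(a)$, so that $s_1(b)=t-u$. Let
$$
\theta=q(a,A)=\frac{q^0(a,A)+u}{1+t}.
$$
Under EBA, $\theta=1-p_\pi(a,A)$. Replacing $K$ by $1-K$ in that case, it suffices to make $K$ the identified set for $\theta$. Choose $\varepsilon\in(0,1/4)$ with $K\subseteq[2\varepsilon,1-2\varepsilon]$.

Since $\mathrm{BM}(a,B_0)$ vanishes under $q^0$,
$$
G(u,t)=\sum_{D\supseteq B_0}(-1)^{|D\setminus B_0|}\,
\frac{\omega^{|D|-2}\,\big(u-t\,q^0(a,D)\big)}{1+\omega^{|D|-2}t}. \tag{8}
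$$

**Claim.** *There are a base rule, a number $\xi\in(0,1)$, a compact interval $I$, and a continuous function $u(t)$ on $I$ with the following properties. For every $t\in I$, $u(t)$ is the only real root of $G(\cdot,t)$, and $(u(t),t)$ is regular. Along this arc, $\theta$ takes every value in $[2\varepsilon,1-2\varepsilon]$.*

For $\alpha\in[0,1]$, define a random utility rule $q^{(\alpha)}$ as follows. Place $a$ and $b$ in the last two positions under LA, and in the first two under EBA. Put $a$ above $b$ with probability $\alpha$, and order the other alternatives uniformly at random. Then
$$
Q_\alpha=(1-\varepsilon)q^{(\alpha)}+\varepsilon\bar q
$$
is a base rule, and its unreserved polynomials are at least $\varepsilon8^{-n}$. In each model we find an arc along which $q$, at $\kappa=0$, converges uniformly to rules of this form as $\xi\to0$.

*Proof of the claim under LA.* Take $q^0=Q_1$. Then $q^0(a,A)>1-\varepsilon$ and $q^0(a,B_0)<\varepsilon$. So the function
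$$
\theta_0(t)=\frac{q^0(a,A)+t\,q^0(a,B_0)}{1+t}
$$
maps some compact interval $I\subset[0,\infty)$ onto $[\varepsilon,1-\varepsilon]$.

As $\xi\to0$, we have $\omega\to0$. By (8), the coefficients of the affine function $G(\cdot,t)/\omega^r$ converge uniformly on $I$ to those of $u-tq^0(a,B_0)$. For small $\xi$ there is thus a unique root $u(t)$. It is continuous in $t$ and converges uniformly to $tq^0(a,B_0)$. Hence $\theta\to\theta_0$ uniformly on $I$.

By (5), $h>0$ on this arc for small $\xi$, and $q(\cdot,D)\to q^0(\cdot,D)$ for every $D\ne A$. The rules $Q_\alpha$ differ from one another only at $A$, and the values $Q_\alpha(a,A)$ cover $[\varepsilon,1-\varepsilon]$. Each limiting rule is therefore some $Q_\alpha$. The claim follows for small $\xi$.

*Proof of the claim under EBA.* Take $q^0=Q_0$. On the rectangle $0\le u\le1-\varepsilon$, $|t|\le1/2$, expression (8) is smooth in $(\xi,u,t)$ near $\xi=0$, and it vanishes at $\xi=0$. So $G/\xi$ converges uniformly, together with its first derivatives in $(u,t)$, to
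$$
\frac1{(1+t)^2}\sum_{D\supseteq B_0}(-1)^{|D\setminus B_0|}\big(r+|D\setminus B_0|\big)\big(u-tq^0(a,D)\big).
$$
The terms multiplied by $r$ sum to zero. For any set function $g$,
$$
\sum_{D\supseteq B_0}(-1)^{|D\setminus B_0|}|D\setminus B_0|\,g(D)
=-\sum_{y\notin B_0}\ \sum_{D\supseteq B_0\cup\{y\}}(-1)^{|D\setminus(B_0\cup\{y\})|}g(D).
$$
For constant $g$ this vanishes, since $|X\setminus B_0|\ge2$. For $g=q^0(a,\cdot)$ it equals $-c$, where $c>0$ is a sum of unreserved polynomials of $q^0$. The limit of $G/\xi$ is therefore $ct/(1+t)^2$, which has a positive derivative on $[-1/2,1/2]$.

For small $\xi$, each $u\in[0,1-\varepsilon]$ thus determines a unique root $t(u)\in[-1/2,1/2]$ of $G$. This root is continuous in $u$, tends uniformly to zero with $\xi$, and satisfies $t(0)=0$.

The affine function $G(\cdot,t(u))$ is not identically zero. Otherwise uniqueness would give $t(u)=t(0)=0$, whereas $G(\cdot,0)$ has slope $\omega^r(1-\omega)^{n-r-2}\ne0$. So $u$ is the only real root of $G(\cdot,t(u))$. In particular, $u\mapsto t(u)$ is injective. Let $I$ be its image and $u(t)$ its continuous inverse.

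By (5), $q\to Q_{u/(1-\varepsilon)}$ uniformly in $u$. The limiting values of $\theta$ cover $[\varepsilon,1-\varepsilon]$. It remains to check attention. We have $h(D)=h^0(D)+t/4$ for $D\supseteq A$, and $h=h^0$ elsewhere. So the left side of (1) changes only at the four sets $C\supseteq X\setminus A$, and there by $\pm t/4$. Its base value at those sets tends to $1/4$, while $t\to0$. Thus (1) is strict for small $\xi$, which also gives $h>0$. This proves the claim.

**Selecting $K$.** If a continuous function on $I$ takes every value in a compact interval, it maps some compact subinterval exactly onto that interval. Choose such a subinterval for each component of $K$. These subintervals are disjoint. List them from left to right as $[c_1,d_1],\dots,[c_J,d_J]$.

Their union $T$ is the solution set of the $J$ quadratic inequalities
$$
(t-c_1)(d_J-t)\ge0,\qquad (t-d_j)(t-c_{j+1})\ge0\quad(1\le j<J). \tag{9}
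$$
The numbers $\omega^r,\omega^{r+1},\omega^{r+2}$ are distinct and nonzero. By partial fractions, the span of the $\rho_S$ contains every quadratic divided by $\prod_{j=0}^2(1+\omega^{r+j}t)$. This denominator is positive whenever $h>0$.

Apply Lemma 2 to the arc and to the quadratics in (9), each divided by that denominator. The feasible set is exactly $\{(u(t),t):t\in T\}$. Its image under $\theta$ is $K$. ∎

### A.5. Proof of Corollary 1

Start from the dataset of Section A.4, and let $\mathcal S$ be its feasible set. Represent nearby datasets by arrays near $F^1$, keeping the filled-in values of $\tilde p(\cdot,A)$ fixed.

Consider datasets that converge to the original one, with feasible points $s^j$. Admissible arrays are nonnegative, and they are bounded by $1$ under EBA and by $1/p(o,X)$ under LA. So $s^j$ is bounded. Let $s$ be a limit point. If $D$ contains some $x\notin A$, then at $s$ we have $h(D)\ge F^1(x,D)>0$. The reserved polynomials involve only such sets $D$, so their inequalities pass to the limit. They force $t\in T$ and $u=u(t)$, that is, $s\in\mathcal S$. Hence, on some neighborhood of the original dataset, every feasible $\theta$ is within $\zeta$ of $K$.

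Now choose finitely many points of $\mathcal S$ whose values of $\theta$ are $\zeta/2$-dense in $K$. For some $w\in W_0$, transfer a small amount $\nu>0$ from $q^1(w,B_*)$ to $q^1(a,B_*)$. Equation (6) is unchanged, and (7) becomes $\mathrm{BM}(a,B_*)=\nu-G$.

At each chosen point, hold $t$ fixed and change $u$ by $O(\nu)$ so that $G=\nu/2$. For small $\nu$, the new dataset lies in the neighborhood above, and all inequalities are strict at the adjusted points. These points remain feasible on an open set of datasets. If $\nu$ and that open set are small enough, their values of $\theta$ move by less than $\zeta/2$. ∎

### A.6. Encoding Systems of Inequalities

From now on, take $q^0=\bar q$ and $\xi=1$, so that $\omega\in\{-1,2\}$. Fix $z\in Y$. Let $Y_1,\dots,Y_k$ be distinct subsets of $Y\setminus\{z\}$ of a common size $j\ge1$. Define $v_i$ by
$$
1+v_i=\frac{1+\omega^{r+j+1}t_i}{1+\omega^{r+j}t_i}.
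$$
On the feasible set, $v_i$ is continuous and exceeds $-1$. We have $\rho_\emptyset=1$ and
$$
1+v_i=\omega+(1-\omega)\rho_{Y_i},\qquad
\frac1{1+v_i}=\frac1\omega+\Big(1-\frac1\omega\Big)\rho_{Y_i\cup\{z\}}. \tag{10}
$$

**Lemma 3.** *There is an absolute integer constant $C$ such that the following holds with $\delta=2^{-Cn}$. Consider at most $M$ inequalities*
$$
\sum_{i=1}^k\frac{P_{ei}(v_i)}{1+v_i}\ge0, \tag{11}
$$
*where the $P_{ei}$ are polynomials of degree at most two. Suppose their solution set $V\subset(-1,\infty)^k$, possibly empty, lies in $[-\delta,\delta]^k$. Then there is a strictly positive dataset, missing $A_1,\dots,A_k$, for which the identified set for $v$ is exactly $V$. For rational coefficients, the dataset is rational and computable in time polynomial in $2^n$ and their bit length.*

*Proof.* The left sides of (11) are exactly the linear combinations of $1$, the $v_i$, and the $1/(1+v_i)$. By (10), they lie in the span of the $\rho_S$. Lemma 2(a) then shows that every feasible point has $v\in V$. For the converse, we construct a regular point for each $v\in[-\delta,\delta]^k$.

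Solving for $t$ gives $\omega^{r+j}t_i=v_i/(\omega-1-v_i)$, so $|t_i|\le2\delta$. Put $s_1(a)=u$, $s_i(a)=0$ for $i>1$, and $s_i(b)=t_i-s_i(a)$. Set all other coordinates to zero. At $t=0$, the coefficient of $u$ in $G$ is
$$
(-1)^j\omega^{r+j}(1-\omega)^{n-2-r-j},
$$
whose absolute value is at least one.

Every sum involved has at most $2^n$ terms, and $|\omega^{|D|-2}|\le2^n$. For large $C$, the denominators in (5) therefore lie in $[1/2,2]$, and each coefficient of the affine function $G(\cdot,t)$ is within $2^{O(n)}\delta$ of its value at $t=0$. The implicit constants do not depend on $C$. So $G$ has a root with $|u|\le2^{O(n)}\delta$, continuous in $v$.

At this root, and for $\|\kappa\|_\infty\le\delta$, each Block–Marschak polynomial and each left side of (1) is within $2^{O(n)}\delta$ of its base value. The base values are at least $8^{-n}$ for the unreserved polynomials and equal $2^{-n}$ for (1). The choice probabilities have base values at least $2^{-n}$, and they also move by at most $2^{O(n)}\delta$.

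For a large enough absolute $C$, these points thus form a compact regular set, and Lemma 2(b) holds as soon as $\|\kappa\|_\infty\le\delta$. For rational coefficients, a rational $\chi$ of polynomial bit length achieves this. The rule $\bar q$ is a sum of at most $2^n$ explicit rational terms in each entry, and the data are obtained from (2). ∎

A *standard system* consists of real variables confined to $[-R,R]$ for some $R\ge1$, affine inequalities, and equations $x_{i'}=x_i^2$. It can be written in the form (11) as follows.

Put $v_i=\beta x_i$ with $\beta=\delta/R$. Affine inequalities already have the required form. For each squaring equation, add two variables and impose
$$
v'=-v_i,\qquad v''=-\beta v_{i'},\qquad \frac1{1+v_i}+\frac1{1+v'}=\frac2{1+v''}, \tag{12}
$$
writing each equation as two inequalities. The last equation says that $v''=-v_i^2$, which is $x_{i'}=x_i^2$. All solutions lie in $[-\delta,\delta]^k$.

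The numbers of variables and inequalities are linear in the size of the system and do not depend on $\beta$. We can therefore choose $Y$ and $W$ first and $\beta$ afterward.

### A.7. Proof of Theorem 2

Every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak, Coste, and Roy, 1998, Theorem 2.7.2). Hence
$$
K=\{x:\ \max_\alpha\min_{\alpha'} g_{\alpha\alpha'}(x)\ge0\}
$$
for finitely many polynomials $g_{\alpha\alpha'}$.

Introduce a variable for each step in evaluating this expression. A product $yy'$ equals $((y+y')^2-(y-y')^2)/4$. A maximum or minimum equals $(y+y'\pm y'')/2$, where $y''\ge0$ and $(y'')^2=(y-y')^2$. All intermediate values are bounded on $K$. So $K$ is the projection of the solution set of a standard system onto its first $d$ coordinates.

Apply (12) and Lemma 3. Take $w\in W_0$ and $D_i=B_0\cup Y_i$. By (5) and (10),
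$$
q(w,D_i)=\bar q(w,D_i)\,\rho_{Y_i}=\bar q(w,D_i)\Big(1+\frac{\beta x_i}{1-\omega}\Big).
$$
The factor $\bar q(w,D_i)$ is positive. It does not depend on $i$, because $\bar q$ is invariant under permutations of $Y$. ∎

### A.8. Proof of Theorem 3

(i) We use the following standard bounds (Renegar, 1992; Basu, Pollack, and Roy, 2006). A subset of $\mathbb R^\ell$ defined by $m$ strict or weak polynomial inequalities of degree at most $\Delta\ge2$ has at most $(m\Delta)^{O(\ell)}$ connected components. For rational coefficients, its emptiness is decidable in time $(m\Delta)^{O(\ell)}$ times a polynomial in their bit length.

In (3), $F$ and $h$ are affine in $s$. Impose $h>0$ and clear denominators in the Block–Marschak inequalities. Together with (1) under EBA, this describes the feasible set by $O(n2^n)$ inequalities of degree at most $2^n$. Lemma 1 gives the result.

(ii) Take $|Y|=k+1$, singleton sets $Y_i$, and $|W|=n-k-3$. Since $M+1\ge2^{|W|}/(|W|+1)$, the number $J=\lfloor M/k\rfloor$ is at least $2^{n/3}$ for large $n$.

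Use the $J$ quadratics in (9), divided by $1+v_i$, to confine each $v_i$ to $J$ distinct points of $[-\delta,\delta]$. By Lemma 3, a continuous image of $\mathcal I$ has exactly $J^k$ points. So $\mathcal I$ has at least $J^k$ components. ∎

### A.9. Proof of Theorem 4

(i) Treat $h$ and $q$ as unknowns. Fit and admissibility form a system of polynomial size and degree at most two. So the problem is in $\exists\mathbb R$.

Abrahamsen, Adamaszek, and Miltzow (2022) show that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+x'=x''$, and $xx'=1$ has a solution with all variables in $[1/2,2]$. The last form is equivalent to $(x+x')^2-(x-x')^2=4$. An instance of size $m$ therefore gives a standard system with $R=16$ and $O(m)$ variables and constraints.

Apply (12), which leaves $k=O(m)$ variables. Choose $|Y|=O(\log m)$ so that $Y\setminus\{z\}$ has $k$ distinct nonempty subsets of one size. Choose $|W|=O((1+1/\varepsilon)\log m)$ so that $M$ is at least the number of inequalities and $k\le2^{\varepsilon n}$. For fixed $\varepsilon$, $2^n$ is polynomial in $m$. Lemma 3 produces, in polynomial time, a dataset with $\mathcal I\ne\emptyset$ if and only if the instance is solvable.

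(ii) Use the description and the decision bound in Section A.8. Expanding the polynomials and deciding emptiness both take time $N^{O(\ell)}$, since $2^n\le N$.

(iii) Under ETH, no algorithm decides whether an $m$-vertex graph has a $k$-clique in time $\varphi(k)m^{o(k)}$ for computable $\varphi$ (Chen, Huang, Kanj, and Xia, 2006). Given such a graph, take $|Y|=k+1$ and singleton sets $Y_i$. Choose $|W|=O(\log(km))$ with $M\ge km+k^2m^2$, and put $\beta=\delta/m$.

As in Section A.8, confine each $v_i$ to $\{\beta,2\beta,\dots,m\beta\}$. For all $i<i'$ and every ordered pair of vertices $y,y'\in\{1,\dots,m\}$ that are equal or nonadjacent, impose
$$
\frac{(v_i-\beta y)^2}{1+v_i}+\frac{(v_{i'}-\beta y')^2}{1+v_{i'}}\ge\frac{\beta^2}{2}.
$$
This inequality has the form (11). On the grid, the denominators are at most two, so it fails exactly when $(v_i,v_{i'})=(\beta y,\beta y')$. The solutions are therefore the ordered $k$-cliques.

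Lemma 3 produces, in time $2^{O(k)}m^{O(1)}$, a dataset with $k$ missing three-element menus that is consistent if and only if the graph has a $k$-clique. A test running in time $\varphi(k)N^{o(k)}$ would contradict ETH. ∎
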